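# Localization transition and critical level statistics at the centre of the spectrum of heterogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the nonzero eigenvalues closest to zero, and their eigenvectors, for the configuration model with $N$ nodes and negative binomial degrees of shape $\alpha$ and mean $c=N^a$. The couplings are independent, symmetric and light-tailed, with a bounded density that is continuous and positive at the origin. Multiple edges are kept or, for $a<1$, erased. Outside the line $a\alpha=1$ we prove a sharp transition at $\alpha_c=\max\{1,(1+a)/2a\}$. For $\alpha>\alpha_c$ these eigenvalues have GOE statistics and the eigenvectors are extended. For $\alpha<\alpha_c$ the inverse participation ratio has a positive limit, and the eigenvalues converge to an explicit point process that combines level repulsion with a linear number variance in windows centred at zero. When also $a\alpha<1$, the level compressibility is $1-2\ln2/\pi$. In both phases we compute the multifractal exponents $\tau(q)$ for all $q>0$.

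## 1. Introduction

The eigenvectors of a large random network may spread over all of its nodes or settle on a few of them. The two cases usually leave different marks on the eigenvalues. Extended states come with the rigid spectrum of the Gaussian orthogonal ensemble (GOE), and localized states with Poisson statistics. At an Anderson transition one expects a third behaviour, called critical, in which levels repel at short distances while the variance of their number grows in proportion to its mean [1].

When the relative fluctuations of the degrees survive the limit of large mean degree $c$, the spectral density is no longer the semicircle [2, 3]. Silva and Metz [4] solved the resolvent equations in this limit. For negative binomial degrees of shape $\alpha$, they found that the density diverges at zero if $\alpha\le1$, and that the local density of states at zero has infinite variance if $\alpha\le2$. They concluded that the eigenvectors are extended, expected this to hold for $c=O(N^a)$ with $a<1$, and suggested that strongly heterogeneous graphs might nevertheless be critical. The resolvent equations describe the limit $N\to\infty$ at a fixed spectral parameter, so they cannot decide what happens to the individual eigenvalues nearest to zero.

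Tapias and Sollich [5] studied those eigenvectors numerically in the Gaussian ensemble $D^{1/2}XD^{1/2}$ that replaces the graph in [4]. For $\alpha<1$ they predicted localization on nodes of low degree, with multifractal exponents $\tau(q)=\min\{q/\alpha-1,0\}$. In finite graphs they observed large amplitudes on leaves. Singular behaviour at zero has also been found, by numerical and cavity methods, in weighted Erdős–Rényi graphs [6–8]. On the rigorous side, GOE statistics are known for graphs whose degrees concentrate [9–12], and localization on hubs is known near the spectral edges of inhomogeneous graphs [13]. We know of no previous result on the level statistics at the centre of the spectrum when the degrees do not concentrate.

In this paper we solve this problem for $c=N^a$ with $a\alpha\neq1$, and for couplings, such as Gaussian ones, whose density is positive at the origin. The central eigenvectors undergo a localization transition at $\alpha_c=\max\{1,(1+a)/2a\}$. Above it the statistics are those of the GOE. Below it the eigenvectors are localized but the statistics are critical, and we identify the limiting process. For $a<1$ the localized phase includes values $\alpha>1$, where the density of [4] is finite at zero. We prove the exponents of [5] for the Gaussian ensemble, and show that graphs with $a\alpha<1$ have different ones.

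The proof rests on a matrix Cauchy law for finite blocks of the inverse matrix, in the presence of a background of low-degree nodes. Such laws come from scattering theory [14, 15], and infinite Cauchy matrices and their factorizations are studied in [16, 17]. We use two orthogonal symmetries, one before and one after a node is attached. This device, together with the comparison of coordinate vectors with sparse random vectors and the recovery of eigenvalues from sampled blocks, appears in [11], following a switching argument in [12]. There it leads to loop equations. Here we use the compact group that the two symmetries generate. Our a priori bound uses random characteristics [18], driven by the arrival of edges as in the Bernoulli flow discussed in [11, section 1.2].

Section 2 defines the model and the limiting operator. Section 3 proves the Cauchy law. Section 4 states and proves the results for the graph, and section 5 discusses them. Two resolvent estimates are proved in the appendices.

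## 2. The general setting

The degrees $k_1,\dots,k_N$ are independent with law
$$p_k=\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)\,k!}\,\frac{(c/\alpha)^k}{(1+c/\alpha)^{\alpha+k}},\qquad c=N^a,$$
conditioned to have an even sum. Before conditioning, $k_i$ is Poisson with mean $c\kappa_i$, where the $\kappa_i$ are independent with density $\alpha^\alpha\kappa^{\alpha-1}e^{-\alpha\kappa}/\Gamma(\alpha)$. The half-edges are matched uniformly. Each edge carries an independent coupling $J_e=\zeta_e/\sqrt c$, and the adjacency matrix is
$$A=\sum_{e=\{i,j\}}J_e\,(e_ie_j^T+e_je_i^T).$$
We assume that $\zeta_e$ has unit variance, a finite exponential moment, and an even bounded density $f$ that is continuous and positive at $0$.

All results also hold for two variants. For $a<1$ one may delete the loops and keep one edge from each set of parallel edges, which gives a simple graph. By $a=\infty$ we mean the ensemble $A=D^{1/2}XD^{1/2}$ of [4, 5], where $D=\mathrm{diag}(\kappa_i)$ and $X$ is symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it.

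Let $\lambda_1\le\lambda_2\le\cdots$ be the strictly positive eigenvalues of $A$, with unit eigenvectors $v_1,v_2,\dots$. The negative ones behave in the same way, since $A$ and $-A$ have the same law. We put $I_q(v)=\sum_i|v(i)|^{2q}$, so that $I_2$ is the inverse participation ratio.

The Cayley transform of a symmetric matrix $R$ is
$$S(R)=(1+\mathrm iR)(1-\mathrm iR)^{-1}.$$
On the set $\operatorname{Im}R\ge0$ it is a symmetric contraction, and its derivatives of each order are bounded. The *Cauchy matrix* $C_n$ is the real symmetric $n\times n$ matrix with density proportional to $\det(1+C_n^2)^{-(n+1)/2}$. Equivalently, $S(C_n)$ belongs to the circular orthogonal ensemble (COE). These laws are orthogonally invariant and consistent under taking corners [14], so they define an infinite matrix $C$.

For $0<\mu<1$, let $\theta_1<\theta_2<\cdots$ be a Poisson process, independent of $C$, with $\mathbb E\#\{j:\theta_j\le t\}=t^\mu$. We define
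$$(\mathsf T_\mu)_{ij}=\frac{C_{ij}}{\sqrt{\theta_i\theta_j}},\qquad \Xi_\mu=\{x\in\mathbb R\setminus\{0\}:\ 1/x\text{ is an eigenvalue of }\mathsf T_\mu\text{ on }\ell^2\}.\tag{1}$$
We write $\psi_k$ for the unit eigenvector belonging to the $k$-th positive point of $\Xi_\mu$.

The notation $x\prec y$ means that $\mathbb P(|x|>N^\epsilon y)\le N^{-m}$ for all $\epsilon,m>0$ and large $N$. An event holds *with high probability* if its probability tends to one.

## 3. The resolvent at zero in the high-connectivity limit

Fix $\gamma\in(0,1/2)$ and a set $K$ of size $N+O(N^{1-\gamma})$. A random vector $b\in\mathbb R^K$ is *regular* if its coordinates are the values at time one of independent processes of the following two kinds:

- symmetric Lévy processes with jumps bounded by $N^{-\gamma}$, including Brownian motions;
- compound Poisson processes of the first kind, with rate at most $N^{-\gamma}$, frozen after their first jump.

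Their variances per unit time must satisfy
$$s_j=O(1/N),\qquad \sum_{j\in K}|s_j-1/N|=O(N^{-\gamma}).\tag{2}$$
It follows that $\mathbb E|b_j|^p=O(N^{-1-\gamma(p-2)})$ for $p\ge2$, and that $|b|\prec1$.

Let $\mathcal H=\mathbb R^K\oplus\mathcal H_0$ be a finite-dimensional Euclidean space and $P$ the projection on $\mathbb R^K$. We call $H=V+X$ *admissible* if:

- $X=PXP$ is symmetric, with entries independent up to symmetry and with regular rows;
- $V$ is deterministic and symmetric, and $\ker V\cap\ker P=\{0\}$;
- $Ve_i=0$ for all but $O(N^{1-\gamma})$ indices $i\in K$. Indices with $Ve_i=0$ are called *free*.

No bound on $\|V\|$ is assumed. For $\operatorname{Im}z>0$ the matrix $G(z)=(H-zP)^{-1}$ exists, and for real $u$
$$\operatorname{Im}u^TGu=\operatorname{Im}z\,|PGu|^2,\qquad \|PGP\|\le1/\operatorname{Im}z.\tag{3}$$
We also fix a set $\mathcal U$ of $O(N)$ vectors of $\mathcal H$, containing all $e_k$ with $k\in K$, such that
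$$|u^T(V-z_0P)^{-1}v|\le2\qquad(u,v\in\mathcal U,\ |z_0-\mathrm i|\le1/2).\tag{4}$$
By (3), the coordinate vectors alone always satisfy (4).

From now on $z=\mathrm i/(N\log N)$, $G=G(z)$, $g=PGP$, and
$$t_1=N^{-1}\operatorname{tr}g,\qquad t_2=N^{-2}\operatorname{tr}g\bar g.$$
A *probe* is either a free coordinate vector or a regular vector independent of $H$ and of the other probes. We denote by $\xi_1,\xi_2,\dots$ probes with independent $\mathcal N(0,1/N)$ coordinates. The next two lemmas are proved in the appendices.

**Lemma 1.** *For admissible $H$ we have $\max_{u,v\in\mathcal U}|u^TGv|\prec1$.*

**Lemma 2.** *Let $\Phi(R,t_1,t_2)$ be smooth on $\operatorname{Im}R\ge0$, and polynomially bounded together with its first three derivatives. There is $\delta>0$ such that, uniformly in distinct probes $u_1,\dots,u_n$,*
$$\mathbb E\,\Phi\big((u_i^Tgu_j)_{ij},t_1,t_2\big)=\mathbb E\,\Phi\big((\xi_i^Tg\xi_j)_{ij},t_1,t_2\big)+O(N^{-\delta}).$$

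These two facts determine the law of the inverse.

**Proposition 3.** *Let $H$ be admissible and $\delta>0$. For large $N$ there is an event $\Omega$ of probability at least $1-\delta$ on which $H$ is invertible, and the following hold uniformly in the vectors involved.*

*(a) $\mathbf 1_\Omega\,u^TH^{-1}v\prec1$ if each of $u,v$ is a probe or belongs to $\mathcal U$.*

*(b) $\mathbb E[\mathbf 1_\Omega|u^TH^{-1}v|^p]=O_{p,\delta}(1)$ for probes $u,v$ and every $p>0$.*

*(c) For distinct probes, $(u_i^TH^{-1}u_j)_{i,j\le n}$ converges in law to $C_n$.*

*Proof.* Put $R_n=(\xi_i^Tg\xi_j)_{i,j\le n}$. By compactness we may pass to a subsequence along which the matrices $S(R_n)$ converge jointly in law, to limits $S_n$. Let $n\geq2$.

*Symmetry.* The law of $S_n$ is invariant under $S\mapsto OSO^T$ for $O\in O(n)$. Now attach to $K$ a new index $0$, with row $\xi_1$ and zero diagonal entry. The enlarged matrix is admissible, and $e_0,\xi_2,\dots,\xi_n$ are probes for it. Put $R=R_n+ze_1e_1^T$. By the Schur formula, the block of the enlarged resolvent on these probes is
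$$R^+_{11}=-\frac1{R_{11}},\qquad R^+_{1j}=\frac{R_{1j}}{R_{11}},\qquad R^+_{ij}=R_{ij}-\frac{R_{i1}R_{1j}}{R_{11}}\quad(i,j\ge2).$$
The graph $\{(x,R^+x)\}$ is the image of the graph $\{(x,y):y=Rx\}$ under $(x_1,y_1)\mapsto(y_1,-x_1)$. Since $S(R)$ maps $x-\mathrm iy$ to $x+\mathrm iy$, this gives
$$S(R^+)=U_0S(R)U_0,\qquad U_0=\mathrm{diag}(-\mathrm i,1,\dots,1).$$
By Lemma 2, the limiting law of $S(R^+)$ is also $O(n)$-invariant. Hence the law of $S_n$ is invariant under $S\mapsto USU^T$ for all $U$ in the closed group generated by $O(n)$ and $U_0^{-1}O(n)U_0$. The Lie algebra of this group contains the real antisymmetric matrices and the matrices $\mathrm i(e_1e_j^T+e_je_1^T)$ for $j\geq2$. These generate $\mathfrak{su}(n)$, so the law of $S_n$ is $SU(n)$-invariant.

*Tightness.* By Takagi's factorization, the $SU(n)$-orbit of a symmetric contraction $S$ contains $\mathrm{diag}(s_je^{\mathrm i\varphi_j})$ for all phases with a prescribed sum, where the $s_j$ are the singular values of $S$. The real-analytic function $U\mapsto\det(1+USU^T)$ is therefore not identically zero, and it vanishes only on a null set. Thus $\det(1+S_n)\ne0$ almost surely, and $R_n$ is tight.

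Given $H$, the off-diagonal entry of $R_2$ has second absolute moment $t_2$ and fourth absolute moment $O(t_2^2)$. A diagonal entry has mean $t_1$ and variance $2t_2$. The Paley–Zygmund inequality shows that $t_2$ is tight, and then so is $t_1$. We take $\Omega=\{|t_1|+t_2\le M\}$ with $M$ large.

*Proof of (a) and (b).* On $\Omega$ we have $\|zg\|=O(1/\log N)$. So $H$ is invertible, with $H^{-1}=G-zGP(1+zg)^{-1}PG$, and (3) gives
$$|u^T(H^{-1}-G)v|\le2\,(\operatorname{Im}u^TGu\cdot\operatorname{Im}v^TGv)^{1/2}.\tag{5}$$
Claim (a) follows from Lemma 1, using Khintchine's inequalities in the signs of the coordinates for random probes. Claim (b) follows from Lemma 2 with a smooth cutoff in $(t_1,t_2)$. Since $\operatorname{Im}t_1=t_2/\log N$, the same lemma gives $\mathbb E[\mathbf 1_\Omega\operatorname{Im}u^TGu]\to0$ for probes. Hence $S_n$ is unitary, and by (5) and Lemma 2 it remains only to show that $S_n$ has the COE law.

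*The determinant.* The group $SU(n)$ acts transitively on the symmetric unitary matrices with a given determinant. It therefore suffices to show that $\det S_n$ is uniform on the circle. Cramer's rule gives $\det(1-\mathrm iR_{n-1})/\det(1-\mathrm iR_n)=(1+S(R_n)_{nn})/2$, so in the limit
$$\det S_{n-1}=\det S_n\;e^{-2\mathrm i\arg(1+\sigma_n)},\qquad\sigma_n=(S_n)_{nn}.$$
Write $S_n$ as a unitary matrix times its transpose, and use the $SU(n)$-invariance. This shows that $\sigma_n$ is independent of $\det S_n$ and distributed as $\sum_ju_j^2$, with $u$ uniform on the unit sphere of $\mathbb C^n$. This variable has a uniform phase, $\mathbb E|\sigma_n|^2=2/(n+1)$ and $\mathbb E|\sigma_n|^4=O(n^{-2})$. For each integer $p\ne0$ we obtain
$$\mathbb E(\det S_{n-1})^p=\big(1-2p^2/n+o(1/n)\big)\,\mathbb E(\det S_n)^p .$$
The product of these factors over all large $n$ is zero, so every nontrivial Fourier coefficient of $\det S_n$ vanishes. ∎

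## 4. Results for the negative binomial degree distribution

The phase diagram is governed by the exponent
$$h=2-\bar a\,(2\alpha-1),\qquad \bar a=\min\{a,1/\alpha\}.$$
We have $h>1$ for $\alpha<\alpha_c$ and $h<1$ for $\alpha>\alpha_c$, where $\alpha_c=\max\{1,(1+a)/2a\}$. For $a=\infty$ this means $\alpha_c=1$.

**Theorem 4.** *Consider any of the models of section 2, with $0<a\le\infty$, $a\alpha\ne1$ and $\alpha\ne\alpha_c$. Fix $k\ge1$, and let $\lambda$ range over the nonzero eigenvalues of $A$.*

*(i) If $\alpha>\alpha_c$, put $W=N\alpha/(\alpha-1)$. The points $W\lambda/\pi$ converge in law to the GOE bulk process $\mathrm{Sine}_1$ of unit density.*

*(ii) If $\alpha<\alpha_c$, put*
$$\mu=\tfrac12,\quad W=c\,\big(2f(0)\,Np_1\,\mathbb E\kappa^{3/2}\big)^2\quad\text{if }a\alpha<1,$$
$$\mu=\alpha,\quad W=\alpha\,\big(N/\Gamma(1+\alpha)\big)^{1/\alpha}\quad\text{if }a\alpha>1 .$$
*The points $W\lambda$ converge in law to $\Xi_\mu$. Jointly, the squared components of $v_k$, in decreasing order, converge in law in $\ell^1$ to those of $\psi_k$. In particular $I_2(v_k)$ converges in law to $I_2(\psi_k)\in(0,1)$.*

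*(iii) In both cases, for every $q>0$, the ratio $-\log I_q(v_k)/\log N$ converges in probability to*
$$\tau(q)=q\max\{1,h\}-\max\{1,\ qh,\ 1+\bar a(q-\alpha)\}.\tag{6}$$

The process in the localized phase has critical statistics.

**Theorem 5.** *Let $0<\mu<1$. Almost surely $\mathsf T_\mu$ is Hilbert–Schmidt and has infinitely many eigenvalues of each sign. These are simple, and their eigenvectors have infinite support. Moreover:*

*(i) The intensity of $\Xi_\mu$ is $\mu|x|^{\mu-1}/(2\cos(\pi\mu/2))$.*

*(ii) The number $\mathcal N(t)$ of points in $(-t,t)$ satisfies $\operatorname{Var}\mathcal N(t)=\chi_\mu\,\mathbb E\mathcal N(t)+O(\log t)$ as $t\to\infty$, where*
$$\chi_\mu=\mu\cos\frac{\pi\mu}2\int_0^\infty\Big(\frac2\pi\arctan\frac1x\Big)^2x^{\mu-1}dx\in(0,1),\qquad\chi_{1/2}=1-\frac{2\ln2}\pi .$$

*(iii) For each $x_0>0$, the probability of two or more points in $(x,x+s)$ is $O(s^3)$, uniformly in $x\ge x_0$.*

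A Poisson process would have $\chi=1$ and a probability of order $s^2$ in (iii). The GOE has $\chi=0$.

### 4.1. The critical process

We first prove Theorem 5.

*A factorization.* Add five auxiliary indices to $C_n$. Call their block $C_*$, and write the other two blocks as $(1+C_*^2)^{1/2}Y$ and
$$C_n=Y^TC_*Y+Z.\tag{7}$$
By the Schur formula, $\det(1-\mathrm iC_{n+5})=\det(1-\mathrm iC_*)\det(1+Y^TY-\mathrm iZ)$. The Jacobian of the change of variables depends only on $C_*$, so $(Y,Z)$ is independent of $C_*$.

Taking $n=1$ shows that each column $Y_j$ has density proportional to $(1+|Y_j|^2)^{-6}$ on $\mathbb R^5$. Taking $n=2$ shows that $(1+Y^TY)^{-1/2}Z(1+Y^TY)^{-1/2}=:Z'$ is independent of $Y$, with density proportional to $\det(1+Z'^2)^{-4}$ on $\mathbb R^3$. Hence $|Y_j|^2$ and $Z_{ij}$ have finite third moments. Since $\sum_j1/\theta_j<\infty$, (7) shows that $\mathsf T_\mu$ is Hilbert–Schmidt.

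*Counting points.* Condition on $\theta$ and truncate $\mathsf T_\mu$ to its first $n$ indices. The reciprocal eigenvalues are the roots of $\det(C_n^{-1}-\mathrm{diag}(x/\theta_j))$. They are the values of $x$ at which
$$\Sigma_x=U_x\,\overline{S(C_n^{-1})}\,U_x,\qquad U_x=\mathrm{diag}\big(e^{\mathrm i\arctan(x/\theta_j)}\big),$$
has the eigenvalue $1$, with the same multiplicities. Each $\Sigma_x$ is a COE matrix, and its eigenphases increase with $x$. Put $\phi_j=\arctan(y/\theta_j)-\arctan(x/\theta_j)$. The sum of the eigenphases increases by $2\sum_{j\le n}\phi_j$ between $x$ and $y$, so the number of points in $(x,y)$ is almost surely
$$\frac1\pi\sum_{j\le n}\phi_j+\Psi(\Sigma_x)-\Psi(\Sigma_y),\qquad\Psi(\Sigma)=\frac1\pi\operatorname{Im}\operatorname{tr}\log(1-\Sigma).\tag{8}$$
For the COE, $\Psi$ is symmetric, with variance $O(\log n)$ and bounded higher cumulants [19]. Thus $\|\Psi\|_4=O(\sqrt{\log n})$.

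By the min–max principle, the truncated counts $\mathcal N_n(t)$ increase to $\mathcal N(t)$. Therefore
$$\mathbb E[\mathcal N(t)\mid\theta]=\frac2\pi\sum_j\arctan(t/\theta_j).$$
By Campbell's formulas this sum has mean $t^\mu/\cos(\pi\mu/2)$, and its variance is $\chi_\mu$ times its mean. Together with the symmetry $C\mapsto-C$, this proves (i).

Let $\Delta_n=\mathcal N_n(t)-\mathbb E[\mathcal N_n(t)\mid\theta]$. Monotonicity gives $\|\Delta_{2n}-\Delta_n\|_1=O(tn^{1-1/\mu})$, while (8) gives $\|\Delta_n\|_4=O(\sqrt{\log n})$. Use $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and sum over dyadic $n$, starting from a large power of $t$. This yields $\mathbb E\operatorname{Var}(\mathcal N(t)\mid\theta)=O(\log t)$, which proves the expansion in (ii).

We have $\chi_\mu<1$ because $\frac2\pi\arctan<1$. Differentiating $\int_0^\infty\arctan(ux)\arctan(vx)\,x^{-3/2}dx$ in $u$ and $v$ and integrating back gives
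$$\chi_{1/2}=\frac8\pi\int_0^1\frac{r\,dr}{(1+r)(1+r^2)}=1-\frac{2\ln2}{\pi}.$$

*Repulsion.* The conditional law of (8) depends only on the $\phi_j$. For $y=x+s$ it is therefore the law of the number of eigenvalues above $1$ of $\Lambda^{1/2}C_n\Lambda^{1/2}$, where $\Lambda$ is diagonal with entries
$$\Lambda_j=\tan\phi_j\le\frac{s\,\theta_j}{\theta_j^2+x_0^2}.$$
Let $s_*$ be the second largest singular value of $C_*$. The COE eigenphase density gives $\mathbb P(s_*>r)=O(r^{-3})$. Removing the top eigencomponent of $C_*$ changes (7) by a matrix of rank one. Two eigenvalues above $1$ thus force
$$s_*\sum_j\Lambda_j|Y_j|^2+\Big(\sum_{i,j}\Lambda_i\Lambda_jZ_{ij}^2\Big)^{1/2}\ge1 .$$
By independence and Minkowski's inequality, this event has probability $O((\operatorname{tr}\Lambda)^3)$. The sum $\sum_j\theta_j/(\theta_j^2+x_0^2)$ has a finite third moment, so (iii) follows on letting $n\to\infty$.

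Simplicity follows from (iii). The truncated operator has the same signature as $C_n$, so there are infinitely many eigenvalues of each sign. An eigenvector supported on the first $n$ indices would make $(C_{n+i,j})_{i,j\le n}$ singular, which has probability zero. This completes the proof of Theorem 5. ∎

We shall also need the fact that an additional index always couples to $\psi_k$.

**Lemma 6.** *Extend $C$ by a new index $0$. Then $\sum_jC_{0j}\theta_j^{-1/2}\psi_k(j)\ne0$ almost surely.*

*Proof.* Extend $C$ by countably many new indices and form the same sum for each. Any finite vector of these sums is rotation invariant in law. So, almost surely, if one sum vanishes then all of them do.

Attach to the new indices an independent copy of $\theta$. The operator (1) on the union is a multiple of a copy of $\mathsf T_\mu$, and given this operator the old indices are selected by independent fair coins. If all the sums vanish, then $\psi_k$ is an eigenvector of this operator supported on old indices. The nonzero eigenvalues have countably many eigendirections, each of infinite support, so this has probability zero. ∎

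### 4.2. Reduction of the graph to an admissible matrix

Fix a small $\varepsilon>0$. We write $x\lesssim y$ if $x\le N^{O(\varepsilon)}y$ with high probability, where the implied constant does not depend on $\varepsilon$.

*Independent edges.* Put $\Sigma=\sum_i\kappa_i$. The vector $\kappa/\Sigma$ is independent of $\Sigma$, and hence of the number $m$ of edges. Given this vector and $m$, the graph consists of $m$ independent edges whose endpoints are drawn from $\kappa/\Sigma$.

We may replace $m$ by a Poisson variable of mean $c\Sigma/2$, at a cost $o(1)$ in total variation. Indeed, by the local limit theorem for negative binomial laws, both variables are locally Gaussian with centre $cN/2$ and variance asymptotic to $c^2N/4\alpha$. Given $\kappa$, the numbers of edges on the pairs $\{i,j\}$ are then independent and Poisson, as in [20], with means $c\kappa_i\kappa_j/\Sigma$, halved for loops. We discard the edges with $|\zeta_e|>\log^2N$, of which with high probability there are none.

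With high probability, $\max_i\kappa_i\le\log^2N$ and $|\Sigma-N|\le N^{2/3}$. Daniels' inequality [21] says that an empirical distribution function exceeds $r$ times the true one somewhere with probability at most $1/r$. So with high probability also
$$\#\{i:\kappa_i\le x\}\le Nx^\alpha\log N\quad\text{for all }x>0.\tag{9}$$

*The environment.* Call $L=\{i:c\kappa_i\le N^{2\varepsilon}\}$ the set of *low* nodes, and put $N_1=Nc^{-\alpha}$. By (9) we have $|L|\lesssim N_1$, and $1/\kappa_i\lesssim N^{\bar a}$ outside $L$. It follows that
$$\sum_{i\notin L}\kappa_i^{-q}\lesssim N+N^{1+\bar a(q-\alpha)}\qquad(q>0).\tag{10}$$
Call a pair $\{i,j\}$ *exceptional* if it meets $L$ or if $c\kappa_i\kappa_j\le N^\varepsilon$. Let $\mathcal F$ be the graph formed by the edges on exceptional pairs. The *environment* consists of $\kappa$ and of $\mathcal F$ with its couplings.

The other edges define a matrix $X$ on the complement of $L$, by $X_{ij}=A_{ij}/\sqrt{\kappa_i\kappa_j}$ on non-exceptional pairs and $X_{ij}=0$ otherwise. Its entries are compound Poisson, with jumps $O(N^{-\varepsilon/2}\log^2N)$. Off the diagonal, the non-exceptional ones have variance $1/\Sigma$, up to a negligible truncation error. An exceptional partner $j$ of a node outside $L$ has $\kappa_j\le N^{-\varepsilon}$. By (9), the rows of $X$ are therefore regular with $\gamma=\varepsilon\min\{1,\alpha\}/3$. Erasing parallel edges amounts to freezing each entry after its first jump, and the rates are then $O(N^{a-1}\log^4N)$.

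Each exceptional pair has edge rate $\lesssim1/N$. By (9), the expected $\mathcal F$-degree of $i\notin L$, given $\kappa$, is $d_i\lesssim(c\kappa_i)^{-\alpha}$. By (10),
$$\sum_{i\notin L}d_i\lesssim N_1,\qquad\sum_{i\notin L}d_i/\kappa_i\lesssim cN_1.\tag{11}$$
If $a\alpha>1$, both $L$ and $\mathcal F$ are empty with high probability. Then $A=D^{1/2}XD^{1/2}$ with $X$ admissible, just as for $a=\infty$. In the next three steps we assume $a\alpha<1$, so that $N^h=cN_1^2$.

*Clusters.* A *cluster* is a connected component of the graph formed by the edges that meet $L$. A subtree of this graph with $r$ low nodes, all of whose leaves are low, has $r'\le r-1$ other nodes and $r+r'-1$ edges. The expected number of such subtrees is
$$\lesssim N_1^rN^{r'}N^{-(r+r'-1)}=Nc^{-\alpha r}.$$
Likewise, the expected number of cycles with $r\ge1$ low nodes, including loops and double edges, is $\lesssim c^{-\alpha r}$. With high probability every cluster is thus a tree with at most $1/(a\alpha)$ low nodes. We distinguish three kinds:

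- *Pendant pairs* are isolated edges of $\mathcal F$ that join a low node, the leaf, to a node outside $L$.
- *Stars* have one low node and at least two edges.
- *Rare* clusters are all the others.

The case $r=2$ above and (11) show that there are $\lesssim N_1c^{-\alpha}$ rare clusters.

For a cluster $\mathcal C$, let $B_{\mathcal C}$ consist of the columns of $A$ indexed by its low nodes, and let $s_{\mathcal C}$ be its least nonzero singular value. Columns from different clusters have disjoint supports. All degrees in $\mathcal F$ are $\lesssim1$, so the matrix of $\mathcal F$ has norm $\lesssim c^{-1/2}$.

The bipartition of the tree splits $B_{\mathcal C}$ into two blocks. Every nonzero minor of a block is, up to sign, a product of distinct couplings. The product of the nonzero singular values of a block is at least the modulus of any minor whose order is the rank. Hence the least nonzero singular value $s$ of a block satisfies $s^{-2}\lesssim c\prod_e\zeta_e^{-2}$, where the product is over a bounded set of edges determined by the tree. This product has finite moments of every order below $1/2$. By Markov's inequality and subadditivity, any $m$ clusters chosen independently of the couplings satisfy
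$$\sum_{\mathcal C}s_{\mathcal C}^{-2q}\lesssim c^q\,m^{\max\{1,2q\}}.\tag{12}$$
For a star, $s_{\mathcal C}^{-2}\le c/(\zeta_1^2+\zeta_2^2)$, and $1/(\zeta_1^2+\zeta_2^2)$ has finite moments of every order below $1$. Consequently
$$\sum_{\text{stars and rare }\mathcal C}s_{\mathcal C}^{-2}\lesssim cN_1+cN_1^2c^{-2\alpha}=N^h\big(N_1^{-1}+c^{-2\alpha}\big).\tag{13}$$

*The admissible matrix.* Let $\mathcal Z=\{v\in\mathbb R^L:Av=0\}$. Remove both nodes of every pendant pair. Let $K$ be the set of remaining nodes outside $L$, and let $\mathcal H$ be the orthogonal complement of $\mathcal Z$ in the space spanned by all remaining nodes. Let $\hat D$ equal $\kappa_i$ on $K$ and $1$ on $L$.

The compression of $A$ to $\mathcal H$ is $A'=\hat D^{1/2}H\hat D^{1/2}$. Here $H=V+PXP$ and $V=\hat D^{-1/2}A_0\hat D^{-1/2}$, where $A_0$ is the contribution of $\mathcal F$. By (11) and the definition of $\mathcal Z$, the matrix $H$ is admissible given the environment.

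Complete $(e_k)_{k\in K}$ to an orthonormal basis of $\mathcal H$ by vectors that are each supported on the low nodes of one cluster. Such a vector is $u=B_{\mathcal C}^Ty$, with $y$ in the range of $B_{\mathcal C}$ and $|y|\le1/s_{\mathcal C}$. Since $\kappa_i\ge1/c$ on $K$,
$$(V-z_0P)\hat D^{1/2}y=u+r,\qquad r\in\mathbb C^K,\quad|r|\lesssim1/s_{\mathcal C}.$$
Put $G_0=(V-z_0P)^{-1}$, so that $G_0u=\hat D^{1/2}y-G_0r$. By (3), $|PG_0u|\lesssim1/s_{\mathcal C}$. For a second such vector $u'$, using $s_{\mathcal C'}\le1$, we get
$$|u'^TG_0u|\le|\hat D^{1/2}y|+|PG_0u'|\,|r|\lesssim\frac1{s_{\mathcal C}s_{\mathcal C'}}.$$
Thus (4) still holds when we include in $\mathcal U$ the vectors $u/\sqrt w$, with $w=N^{M\varepsilon}s_{\mathcal C}^{-2}$ and a large constant $M$.

*The inverse.* Order $\mathcal Z^\perp$ as the pendant leaves, their neighbours, and $\mathcal H$. Let $J$ be the diagonal matrix of pendant couplings. Whenever $H$ is invertible, we have on $\mathcal Z^\perp$
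$$A=\begin{pmatrix}0&J&0\\J&A_1&B^T\\0&B&A'\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}J^{-1}(B^TA'^{-1}B-A_1)J^{-1}&J^{-1}&-J^{-1}B^TA'^{-1}\\J^{-1}&0&0\\-A'^{-1}BJ^{-1}&0&A'^{-1}\end{pmatrix}.$$
We assign a weight and a vector to each index other than the neighbours of the leaves:

| Index $i$ | Weight $w_i$ | Vector $u_i$ |
|---|---|---|
| node of $K$ | $1/\kappa_i$ | $e_i$ |
| pendant leaf with neighbour $j$ and coupling $J_i$ | $\kappa_j/J_i^2$ | $-\mathrm{sgn}(J_i)\,(X_{jk})_{k\in K}$ |
| basis vector $u$ of a cluster $\mathcal C$ | $N^{M\varepsilon}s_{\mathcal C}^{-2}$ | $u/\sqrt{w_i}$ |

Let $W$ be as in Theorem 4, which is of order $N^{\max\{1,h\}}$, and put $\omega_i=w_i/W$. Then
$$W^{-1}A^{-1}=T+E,\qquad T_{ij}=\sqrt{\omega_i\omega_j}\;r_{ij},\qquad r_{ij}-u_i^TH^{-1}u_j\prec N^{-\gamma}.\tag{14}$$
The error in $r_{ij}$ comes from $A_1$ and is, up to sign, an entry of $X$. The matrix $E$ consists of the two blocks $J^{-1}/W$, so $\|E\|\lesssim N^{h/2}/W\to0$ by (12). For $a\alpha>1$, (14) holds with $E=0$ and only the first row of the table.

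*The weights.* Call an index *good* if it is a pendant leaf, or a node of $K$ with no edge in $\mathcal F$. The vectors of good indices are distinct probes. By (11) and (13), the other indices have total weight at most $N^{h-\delta}$ with high probability, for some $\delta>0$.

Suppose $a\alpha<1$. For $\ell\in L$, let $y_\ell=\sqrt{\kappa_j}$ if exactly one edge joins $\ell$ to the complement of $L$ and $j$ is its endpoint. Let $y_\ell=0$ otherwise. Given $\kappa$, these variables are independent and bounded by $\log N$, with means $(1+o(1))\,c\kappa_\ell e^{-c\kappa_\ell}\,\mathbb E\kappa^{3/2}$. The rare clusters are negligible, so the law of large numbers gives
$$\sum_{\text{pendant pairs}}\sqrt{\kappa_j}=(1+o(1))\,Np_1\,\mathbb E\kappa^{3/2},\qquad p_1\sim\alpha^{\alpha+1}c^{-\alpha}.\tag{15}$$
Put $W_*=c\,(2f(0)Np_1\mathbb E\kappa^{3/2})^2$, which is of order $N^h$. Given $\kappa$ and the graph, the leaf weights are independent, and
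$$\mathbb P(w_i>W_*/t)=(1+o(1))\,2f(0)\sqrt{c\kappa_jt/W_*}.$$
The sum of these probabilities tends to $\sqrt t$, and it is $O(\sqrt t)$ uniformly in $t$. The points $W_*/w_i$ therefore converge to the Poisson process with $\mu=1/2$. The weights below $\delta W_*$ have expected total $O(\sqrt\delta\,W_*)$, so the ranked ratios $w_i/W_*$ converge in $\ell^1$.

The other good weights are the numbers $1/\kappa_i$, with $\mathbb P(\kappa_i\le x)\sim(\alpha x)^\alpha/\Gamma(1+\alpha)$ as $x\to0$. If $a\alpha>1$ and $\alpha<1$, the same Poisson argument applies to them, with $\mu=\alpha$. If $a\alpha<1$ and $h>1$, they are negligible by (10). If $h<1$, then $\alpha>1$ and their sum is $(1+o(1))N\alpha/(\alpha-1)$. In summary, the good weights behave as follows.

- **If $h>1$**, the ranked $\omega_i$ converge in law in $\ell^1$ to $(1/\theta_j)$, with the index $\mu$ of Theorem 4.
- **If $h<1$**, then $\sum_i\omega_i\to1$ and $\max_i\omega_i=N^{h-1+o(1)}$ in probability.

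### 4.3. Spectral statistics

We now condition on the environment. By Skorokhod's representation, we may treat it as a deterministic sequence with the properties above. We work on the event $\Omega$ of Proposition 3. By part (a) of that proposition, the rows and columns of $T$ that are not good have vanishing Hilbert–Schmidt norm. We may drop them, along with $E$, when taking limits of eigenvalues and eigenvectors.

*Proof of Theorem 4(ii).* Order the good indices by decreasing weight. By Proposition 3(c), each finite corner of $T$ converges in law to the corresponding corner of $\mathsf T_\mu$. By Proposition 3(b), the entries outside the $n\times n$ corner have expected squared Hilbert–Schmidt norm $O(\sum_{j>n}\omega_j)$ on $\Omega$. Thus $T$ converges in law to $\mathsf T_\mu$ in Hilbert–Schmidt norm. The nonzero eigenvalues of the limit are simple, so the eigenvalues converge, and the eigenvectors converge in $\ell^2$ up to sign. Finally $I_2(\psi_k)<1$, because $\psi_k$ has infinite support. ∎

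*Proof of Theorem 4(i).* Let $i=i(N)$ be any good index. For $m\ge2$,
$$\operatorname{tr}T^m=\sum_{j_1,\dots,j_m}\omega_{j_1}\cdots\omega_{j_m}\,r_{j_1j_2}\cdots r_{j_mj_1},\qquad\frac{(T^m)_{ii}}{\omega_i}=\sum_{j_2,\dots,j_m}\omega_{j_2}\cdots\omega_{j_m}\,r_{ij_2}\cdots r_{j_mi}.\tag{16}$$
Up to a factor $1+o(1)$, these are averages over indices drawn independently with probabilities proportional to $\omega$. Replace each average by the mean of $n$ independent samples. By Proposition 3(b), the mean squared error on $\Omega$ is $O(1/n)$.

Since $\max_j\omega_j\to0$, the sampled indices are distinct, and different from $i$, with high probability. By Proposition 3(c), the sampled entries converge jointly to entries of $C$. The joint limiting law of the quantities (16) is thus a fixed functional of $C$. It is in particular the same as for a GOE matrix $H$ with $\omega_j=1/N$, for which $T=H^{-1}/N$.

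Let $(t_l,\varphi_l)$ be the eigenpairs of $T$. The quantities (16) are the moments of the measures
$$\sum_lt_l^2\,\delta_{t_l}\qquad\text{and}\qquad\sum_lt_l^2\,\frac{\varphi_l(i)^2}{\omega_i}\,\delta_{t_l},$$
whose supports are tight. These measures therefore have the same limit as for the GOE, whose spectral density at zero is $1/\pi$. The first measure gives (i). ∎

Because $\mathrm{Sine}_1$ is a simple point process, the second measure also shows that $\varphi_k(i)^2/\omega_i$ converges in law to the square of a standard Gaussian, where $\varphi_k$ belongs to the $k$-th largest eigenvalue of $T$.

### 4.4. Eigenvector localization and multifractal exponents

It remains to prove Theorem 4(iii). For a pendant pair with leaf $\ell$ and neighbour $j$, the eigenvalue equation gives $v_k(j)=\lambda_kv_k(\ell)/J_\ell$. The factor $\lambda_k/J_\ell$ is uniformly $o(1)$. So (14) yields, for every index in the table,
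$$v_k(i)=(1+o(1))\,W\lambda_k\sqrt{\omega_i}\;\langle\rho_i,v_k\rangle,\qquad\rho_i=(\sqrt{\omega_j}\,r_{ij})_j.\tag{17}$$

*Upper bound on $I_q$.* By Proposition 3(a), $\max_i|\rho_i|\prec1$ on $\Omega$, and so $v_k(i)^2\lesssim\omega_i$. Returning to the basis of nodes changes $I_q$ by a bounded factor, since each cluster has boundedly many low nodes. Including the neighbours of the leaves at most doubles it. By (10) and (12),
$$I_q(v_k)\lesssim W^{-q}\sum_iw_i^q\lesssim W^{-q}\big(N+N^{qh}+N^{1+\bar a(q-\alpha)}\big).$$
Since $\varepsilon$ is arbitrary, $I_q(v_k)\le N^{-\tau(q)+o(1)}$ in probability.

*Lower bound on $I_q$.* Let $i=i(N)$ be good. If $h>1$, assume also that its rank by weight tends to infinity. We claim that $v_k(i)^2/\omega_i$ converges in law to a strictly positive variable.

By Proposition 3, $|\rho_i|$ is tight and the coordinates of $\rho_i$ that are not good are negligible. In (17) we may therefore replace $v_k$ by any vector at vanishing distance from it. For $h<1$ we take $\pm\varphi_k$, and the claim follows from the end of section 4.3. For $h>1$, the proof of (ii) shows that $(T,\rho_i)$ converges jointly to $(\mathsf T_\mu,(C_{0j}\theta_j^{-1/2})_j)$, and the claim follows from Lemma 6.

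Now take any set of good indices, determined by the environment, whose size diverges. By the claim and Markov's inequality, with high probability at least half of them satisfy $v_k(i)^2\ge\omega_i/\log N$. The three terms in (6) arise as follows.

- There are of order $N$ good nodes with $w_i\ge1$. They give $I_q\ge N^{1-o(1)}W^{-q}$.
- We also have $I_q\ge N^{qh-o(1)}W^{-q}$. For $h<1$ this follows from the claim, applied to the good index of largest weight. For $h>1$ it follows from (ii).
- If $a\alpha<1$, then (15) and $f(0)>0$ show that $N_1N^{-o(1)}$ leaves have $w_i\ge c\log^2N$. They give $I_q\ge N^{1+a(q-\alpha)-o(1)}W^{-q}$. If $a\alpha>1$, the third term of (6) coincides with the second.

This completes the proof of Theorem 4. ∎

## 5. Summary and discussion

For the models of section 2, the centre of the spectrum has two phases, separated by $\alpha_c=\max\{1,(1+a)/2a\}$. The critical regime suggested in [4] exists, and it occupies the whole region $\alpha<\alpha_c$, $a\alpha\ne1$. The nodes that carry the localized states interact through the extended states of the rest of the graph. This interaction is the Cauchy matrix in (1). It is as strong off the diagonal as on it, which is why localization does not lead to Poisson statistics.

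The two thresholds found in [4] have precise meanings when $a\alpha>1$. The value $\alpha=1$ is the localization transition. Below it, Theorem 5(i) gives the mean density
$$N\pi^{-1}\alpha^\alpha\sin(\pi\alpha/2)\,\Gamma(1-\alpha)\,|\lambda|^{\alpha-1}$$
for the limiting process in the original units. This is the leading singularity of [4], which thus persists down to the scale of single levels. In the same regime, (6) becomes the formula of [5]. The value $\alpha=2$ does not affect the level statistics. It marks the change of the inverse participation ratio from $N^{-1+o(1)}$ to $N^{2/\alpha-2+o(1)}$.

For $a\alpha<1$ the Gaussian ensemble does not describe the central eigenvectors, because weakly coupled leaves have larger weights than any other nodes. In the localized phase they fix the index at $\mu=1/2$, whatever the value of $\alpha$. For $a<1$ they also move the transition above $\alpha=1$.

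Our theorems concern a fixed number of eigenvalues nearest to zero, so they are compatible with extended states at each fixed $\lambda\ne0$. They do not cover the lines $a\alpha=1$ and $\alpha=\alpha_c$, bounded mean degree, or the configuration model conditioned to be simple. Nor do they cover couplings bounded away from zero, for which weakly coupled leaves are absent.

## Appendix A. Proof of Lemma 1

Let $X(t)$, $0\le t\le1$, be the process underlying $X$. Put $G_t(z)=(V+X(t)-zP)^{-1}$ and $m_t=N^{-1}\operatorname{tr}PG_t$, and let $\eta=N^{-1+\epsilon}$ with $\epsilon>0$ small. For $z_0$ in the disc $|z_0-\mathrm i|\le1/2$, solve $\dot z_t=-m_t(z_t)$. Write $\eta_t=\operatorname{Im}z_t$ and $G_{uv}=u^TG_t(z_t)v$ for $u,v\in\mathcal U$.

Stop when $\eta_t=\eta/2$, or when some $G_{uv}$ has moved by more than $1/\log N$. Stop also if the current variance rates $s_{kl}$, which vanish for frozen entries, violate (2) with a larger constant. By Chernoff's bound, this last event has superpolynomially small probability.

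Almost all indices are free, so $m_0(z_0)=-1/z_0+O(N^{-\gamma})$. Before stopping, (3) and (4) therefore give
$$|G_{uv}|\le3,\qquad m_t(z_t)=-1/z_0+o(1),\qquad\dot\eta_t\le-1/2,\qquad\sum_{k\in K}|G_{uk}|^2\le3/\eta_t.\tag{18}$$

Let $E^{kl}$ be the symmetric matrix unit of the pair $\{k,l\}$. A jump of size $x$ on this pair changes $G_{uv}$ by
$$-x(GE^{kl}G)_{uv}+x^2(GE^{kl}GE^{kl}G)_{uv}+O\big(|x|^3(|G_{uk}|+|G_{ul}|)(|G_{vk}|+|G_{vl}|)\big).$$
By Itô's formula and the symmetry of the jumps, the drift of $G_{uv}$ is
$$\sum_kG_{uk}G_{kv}\sum_l\Big(s_{kl}-\frac1N\Big)G_{ll}+\sum_{k\ne l}s_{kl}\,G_{uk}G_{kl}G_{lv}+O(N^{-\gamma}/\eta_t).$$
The first sum is $O(N^{-\gamma}/\eta_t)$ by (2) and (18). The second is $O(N^{-1/2}\eta_t^{-3/2})$ by Cauchy–Schwarz. The martingale part has jumps $O(N^{-\gamma})$, and its predictable variation grows at rate $O(N^{-1}\eta_t^{-2}+N^{-2\gamma}\eta_t^{-1})$. Integrating in time and applying Freedman's inequality, we find that $G_{uv}$ moves by
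$$\prec N^{-\gamma}+(N\eta)^{-1/2}.$$
Outside an event of superpolynomially small probability, the second stopping rule is therefore never triggered. This holds simultaneously for all $z_0$ in any grid of polynomial size.

By (3),
$$|\partial_zG_{uv}|\le\frac{(\operatorname{Im}G_{uu}\operatorname{Im}G_{vv})^{1/2}}{\operatorname{Im}z}.\tag{19}$$
By Harnack's inequality, this derivative and $\partial_zm_t$ are $O(1/\eta_t)$ within distance $\eta_t/2$ of $z_t$. By Gronwall's inequality, nearby trajectories separate by at most a polynomial factor. A fine enough grid thus shows that every trajectory that starts in the disc and has $\eta_1\ge\eta$ satisfies
$$|G_{uv}|\le3\ \text{ at time }1,\qquad z_1=z_0+1/z_0+o(1).$$

The backward flow increases the imaginary part, so it defines $z_0$ as a continuous function of $z_1$ on the upper half-plane. The starting point $z_0=1.1\,\mathrm i$ leads to $z_1=\frac{21}{110}\mathrm i+o(1)$. Move $z_1$ along the segment from there to $\mathrm i\eta$. On the boundary of the disc $|z_0+1/z_0|\ge1/2$, so $z_0$ cannot leave the disc. We conclude that $|u^TG(\mathrm i\eta)v|\le3$.

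Finally, $y\mapsto y\operatorname{Im}u^TG(\mathrm iy)u$ is nondecreasing, as it is for any Herglotz function. Integrating (19) from $\eta$ down to $1/(N\log N)$ gives the bound $O(N^\epsilon\log N)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

We use Lindeberg exchanges. On the events where a bound $\prec$ fails, the estimate $\|g\|\le N\log N$ makes all contributions negligible.

*Replacing a random probe.* Let $b$ be independent of everything else, with independent symmetric coordinates and $|b|\prec1$. Suppose that
$$\sum_j\big(|\mathbb Eb_j^2-1/N|+\mathbb E|b_j|^p\big)=O(N^{-\delta})\quad\text{for each }p\ge3,\tag{20}$$
with $\delta\le1/2$. Regular vectors satisfy this with $\delta=\gamma$. Exchange the coordinates of $b$, one at a time, for those of a Gaussian probe.

Let $b'$ be an intermediate vector, with the coordinate $j$ under exchange set to zero. Apply Khintchine's inequalities for linear and quadratic forms in the signs of its coordinates. With Lemma 1, they show that $b'^Tge_j$, $b'^Tgb'$ and $b'^Tgu$ are $\prec1$ for every other probe $u$, and likewise that $u^Tge_j\prec1$. The first three derivatives of $\Phi$ in the $j$-th coordinate, at the value $x$, are thus $\prec(1+|x|)^{O(1)}$. Taylor's formula and (20) bound the total error by $N^{-\delta+o(1)}$.

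*Replacing a coordinate probe.* We may now assume that all random probes are Gaussian. Let $e_i$ be a coordinate probe, and put $k=N^{\delta'}$ with $\delta'$ small. On each free index not used by a probe, let $b_j=\pm k^{-1/2}$ with probability $k/2N$ for each sign, independently. Let $b_j=0$ in all other cases. This vector satisfies (20) with $\delta=\delta'/2$, and $|b|-1\prec k^{-1/2}$. By the first step, it suffices to replace $e_i$ by $b/|b|$.

Condition on $b$. Its support $B$ has size between $k/2$ and $2k$, outside a negligible event. Exchange the entries of $X$ in the rows and columns $B\cup\{i\}$, one at a time, for GOE entries, of variance $1/N$ off the diagonal and $2/N$ on it.

Each intermediate matrix, with the entry under exchange set to zero, is admissible with uniform constants. By Lemma 1 and the resolvent identity, all entries of $g$ remain $\prec1$ while that entry is at most $N^{-\gamma/2}$. Larger values have negligible probability. The derivative of $g$ in the entry $\{j,l\}$ is $-gE^{jl}g$, and $t_1,t_2$ are averages of polynomials in the entries of $g$ and $\bar g$. The first three derivatives of $\Phi$ are therefore $\prec k^{O(1)}$, whether we use $e_i$ or $b/|b|$. The total error of the exchange is $k^{O(1)}N^{-\gamma}$.

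After the exchange, the joint law of $H$ and the Gaussian probes is invariant under rotations of $\mathbb R^{B\cup\{i\}}$, because $V$ vanishes on this space. These rotations fix $t_1$, $t_2$ and the other coordinate probes, and one of them maps $e_i$ to $b/|b|$. The two expectations are then equal. We undo the exchange, choose $\delta'$ small enough, and repeat the argument for each coordinate probe. ∎

## References

[1] Evers F and Mirlin A D 2008 Anderson transitions *Rev. Mod. Phys.* **80** 1355

[2] Metz F L and Silva J D 2020 Spectral density of dense random networks and the breakdown of the Wigner semicircle law *Phys. Rev. Research* **2** 043116

[3] Dembo A, Lubetzky E and Zhang Y 2021 Empirical spectral distributions of sparse random graphs, in *In and Out of Equilibrium 3* pp 319–345

[4] Silva J D and Metz F L 2022 Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties *J. Phys. Complex.* **3** 045012 (arXiv:2209.06805)

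[5] Tapias D and Sollich P 2023 Multifractality and statistical localization in highly heterogeneous random networks, arXiv:2311.15808

[6] Kühn R 2008 Spectra of sparse random matrices *J. Phys. A* **41** 295002

[7] Cugliandolo L F, Schehr G, Tarzia M and Venturelli D 2024 Multifractal phase in the weighted adjacency matrices of random Erdős–Rényi graphs, arXiv:2404.06931

[8] Baron J W and Rogers T 2026 Local density of states distribution and multifractal eigenvectors of weighted random networks via the cavity approach, arXiv:2606.10915

[9] Huang J, Landon B and Yau H-T 2015 Bulk universality of sparse random matrices *J. Math. Phys.* **56** 123301

[10] Landon B, Sosoe P and Yau H-T 2019 Fixed energy universality of Dyson Brownian motion *Adv. Math.* **346** 1137

[11] Bourgade P, Cipolloni G, Henheik J, Huang J and Knowles A 2026 Bulk universality for Erdős–Rényi graphs with diverging mean degree, arXiv:2612.28928

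[12] He Y, Huang J and Wang X 2026 Bulk universality of random regular graphs, arXiv:2610.08127

[13] Buc-d'Alché T and Knowles A 2026 Semilocalization for inhomogeneous random graphs, arXiv:2604.11682

[14] Brouwer P W 1995 Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads *Phys. Rev. B* **51** 16878

[15] Fyodorov Y V, Khoruzhenko B A and Nock A 2013 Universal K-matrix distribution in β=2 ensembles of random matrices, arXiv:1304.4368

[16] Borodin A and Olshanski G 2001 Infinite random matrices and ergodic measures *Commun. Math. Phys.* **223** 87

[17] Neretin Yu A 2002 Hua-type integrals over unitary groups and over projective limits of unitary groups *Duke Math. J.* **114** 239

[18] von Soosten P and Warzel S 2019 Random characteristics for Wigner matrices *Electron. Commun. Probab.* **24**

[19] Keating J P and Snaith N C 2000 Random matrix theory and ζ(1/2+it) *Commun. Math. Phys.* **214** 57

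[20] Norros I and Reittu H 2006 On a conditionally Poissonian graph process *Adv. Appl. Probab.* **38** 59

[21] Daniels H E 1945 The statistical theory of the strength of bundles of threads. I *Proc. R. Soc. A* **183** 405
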